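# Pacer cell response to aperiodic Zeitgebers: conditions for dense synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pacer cell is a phase oscillator in which a stimulus, the Zeitgeber, delays the end of activity and advances its next onset. For a periodic Zeitgeber, synchronization takes place in Arnol'd tongues. We consider stationary ergodic Zeitgebers, in the regime where the map between successive onset times is a diffeomorphism. In two cases we prove that every interval of intrinsic periods contains a set of positive measure for which the cell synchronizes. This means that, for all initial onset times outside a discrete set, the onsets converge exponentially to one of finitely many rhythms. In the first case the cell has only delay or only advance, and the Zeitgeber is a non-constant entire function, for example a sum of sinusoids with arbitrary frequencies. In the second case delay and advance have different strengths, and the Zeitgeber is $C^1$ but not real analytic. The first result also covers the Arnol'd circle diffeomorphisms with any continuous ergodic additive forcing. No arithmetic conditions are needed. Both results come from a rigidity theorem for intervals without synchronization.

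## 1 Introduction

### Setting of the problem

The mammalian circadian clock consists of thousands of pacer cells, each with its own intrinsic period $\tau$. Beersma, Broer, Efstathiou, Gargar and Hoveijn [5] describe one such cell under a periodic stimulus by a circle map, and locate synchronization in its Arnol'd tongues. The stimulus that a cell receives from its environment need not be periodic, however. They therefore propose the quasi-periodic Zeitgeber as the next step towards a collection of cells.

In the periodic case the classical result is that the tongues are dense. Herman [8] proved this for diffeomorphisms $t\mapsto t+\tau+g(t)$ with $g$ periodic, entire and non-constant. No iterate of such a map is a translation, so every rational rotation number occupies an interval. This argument needs periodic points, which an aperiodic stimulus does not provide.

For aperiodic stimuli there are general results on the existence and continuity of the rotation number [7, 12]. Synchronization has been proved under additional assumptions: independent noise [13], or strong nonlinearity with restrictions on the frequency [9, 14]. Mode-locking is generic among quasi-periodically forced homeomorphisms [16], and there is a perturbation theory near rotations [11]. These results do not decide whether synchronization is dense in $\tau$ for a given family, such as a cell driven by two sinusoids.

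### Main questions

1. Can a pacer cell synchronize with a given aperiodic Zeitgeber, however weak it is and whatever its frequencies are?
2. Does this happen arbitrarily close to every intrinsic period?

### Summary of results

In the invertible regime we answer both questions affirmatively in two cases.

- The cell has only delay or only advance, and the Zeitgeber is entire and non-constant (Theorem 3). This extends Herman's density theorem to ergodic stimuli. It includes the quasi-periodically forced Arnol'd map (Corollary 4).
- Delay and advance have different strengths, and the stationary Zeitgeber is not real analytic (Theorem 5).

Cells with both delay and advance under an analytic Zeitgeber are not covered, apart from Remark 1.

The proof makes $\tau$ complex. On an interval without synchronization the cell turns out to be analytically equivalent to a free oscillator (Theorem 8). For entire Zeitgebers we continue the inverse of this equivalence to the whole complex plane, and show that this contradicts recurrence.

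Several ideas are borrowed. Section 4.2 adapts Arnol'd's complex rotation number, and Lemma 9 is an ergodic counterpart of a length–area inequality of Buff and Goncharuk [6, Lemma 10]. The model for Theorem 8 is Kotani's theory for linear cocycles, see [10] and [4, Theorem 2.1]. Avila and Jitomirskaya [3] use that theory and analytic continuation to exclude intervals in the almost Mathieu spectrum. The passage from non-zero exponents to finitely many rhythms follows Pliss's lemma and ideas in [15].

## 2 Biological model

We use the cell of [5]. In isolation it is active for a time $\alpha$ and becomes active again after a total time $\tau$. A stimulus $Z$ prolongs the activity that began at $t_n$ by $\varepsilon Z(t_n+\alpha)$. It also brings the next onset $t_{n+1}$ forward by $\eta Z(t_{n+1})$.

We allow two kinds of aperiodicity. The stimulus may be an aperiodic function of time, as when several rhythms act on the cell. Alternatively it may have period one, while its effective profile $Z_n$ changes from cycle to cycle. In both cases
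$$t_{n+1}+\eta Z_n(t_{n+1})=t_n+\tau+\varepsilon Z_n(t_n+\alpha).$$

## 3 Mathematical model

**Definition 1 (Zeitgeber).** Let $\Omega$ be a compact metric space with a continuous flow $T_t$ and a homeomorphism $S$ commuting with it. Let $P$ be a probability measure of full support, invariant and ergodic for the joint action. Let $\zeta:\Omega\to[0,1]$ be continuous, with continuous derivative $\dot\zeta$ along the flow. For $\omega\in\Omega$ put
$$Z_n(t)=\zeta(S^nT_t\omega).$$
The Zeitgeber has *type I* if $S=\mathrm{id}$, and then we write $Z$ for $Z_n$. It has *type II* if $T_1=\mathrm{id}$. It is *non-constant* if $\dot\zeta\not\equiv0$, and *entire* if every $Z_n$ extends holomorphically to $\mathbb C$.

Throughout, the Zeitgeber has type I or II, $\varepsilon,\eta\ge0$, $\alpha>0$, and
$$1+\varepsilon\dot\zeta>0,\qquad 1+\eta\dot\zeta>0,\qquad \tau>\eta. \tag{1}$$
The first two conditions express invertibility. The third follows from the consistency conditions in [5]. We usually suppress $\omega$. The letters $c,C$ denote positive constants that may change from line to line.

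**Dynamical system.** Put
$$W_n(t)=t+\varepsilon Z_n(t+\alpha),\qquad U_n(t)=t+\eta Z_n(t),\qquad F_n(t)=U_n^{-1}(W_n(t)+\tau).$$
Then $t_{n+1}=F_n(t_n)$, and $\tau-\eta\le t_{n+1}-t_n\le\tau+\varepsilon$. We write $t_n=F^n(t_0)$ for $n\in\mathbb Z$. In the coordinate $x_n=W_n(t_n)$ the evolution is
$$x_{n+1}=f_n(x_n),\qquad f_n(x)=\chi_n(x+\tau),\qquad \chi_n=W_{n+1}\circ U_n^{-1}.$$

Let $D=F_0$ for type I and $D(t)=t+1$ for type II. Every $F^n$ commutes with $D$, and $c\le D(t)-t\le C$. Hence, uniformly in $n\in\mathbb Z$ and $\omega$,
$$|F^n(t)-F^n(t')|\le C(1+|t-t'|). \tag{2}$$

The homeomorphism $\mathcal F\omega=ST_{F_0(0)}\omega$ of $\Omega$ satisfies $\mathcal F^nT_t\omega=S^nT_{F^n(t)}\omega$. For a quasi-periodic Zeitgeber it is the torus map proposed in [5].

**Definition 2 (Synchronization).** The cell *synchronizes* if there is $c>0$ with the following property. For almost every $\omega$ there are closed discrete sets $A_\omega,R_\omega\subset\mathbb R$, unbounded in both directions, whose points alternate, such that

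1. $A_{T_t\omega}=A_\omega-t$ and $A_{S\omega}=F_0(A_\omega)$, and likewise for $R$;
2. if $t$ and $a\in A_\omega$ lie in the same component of $\mathbb R\setminus R_\omega$, then $|F^n(t)-F^n(a)|=O(e^{-cn})$ as $n\to+\infty$.

Synchronization is *metrically dense* if every open interval in $(\eta,\infty)$ contains a set of positive Lebesgue measure of values $\tau$ for which the cell synchronizes.

The itineraries of the points of $A_\omega$ are the stable rhythms. There are finitely many of them modulo $D$. For a periodic Zeitgeber they are the stable $p:q$ periodic orbits.

## 4 Analysis of the mathematical model

### 4.1 Density of synchronization

We start with the two cases that [5] relates to the Arnol'd map.

**Theorem 3 (Entire Zeitgebers).** *Let the Zeitgeber be entire and non-constant, of type I or II. Suppose that exactly one of $\varepsilon,\eta$ is zero. Then synchronization is metrically dense.*

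**Corollary 4 (Sinusoids).** *Synchronization is metrically dense in the following families.*

*a) Cells with only delay or only advance, satisfying (1), with a non-constant Zeitgeber*
$$Z(t)=a_0+\sum_{j=1}^d a_j\sin(\lambda_jt+\theta_j),$$
*for any real frequencies $\lambda_j$.*

*b) The forced Arnol'd maps*
$$t_{n+1}=t_n+\tau+a\sin 2\pi t_n+b(S^n\theta),\qquad 0<|a|<\tfrac1{2\pi},$$
*where $S$ is a homeomorphism of a compact metric space with an ergodic probability measure, and $b$ is continuous.*

In a), $\Omega$ is the closure of a line in the $d$-torus, with Haar measure. In b), $\Omega$ is the product of the support of the measure and a circle, and $\eta=0$. The normalization $0\le\zeta\le1$ only shifts $\tau$, which here matters modulo one.

**Theorem 5 (Non-analytic Zeitgebers).** *Let the Zeitgeber have type I and let $\varepsilon\ne\eta$. If $Z$ is not real analytic for some $\omega$, then synchronization is metrically dense.*

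This applies, for example, to any non-constant light signal $Z$ with an interval of complete darkness.

### 4.2 A complex intrinsic period

Let $z=\tau+iy$ with $y>0$ and any real $\tau$. On the strip $n\le s\le n+1$ of the $(t,s)$-plane put $r=s-n$ and
$$w=(1-r)W_n(t)+rU_n(t)-rz.$$
This maps the strip onto $-y\le\operatorname{Im}w\le0$. We have
$$dw=J\,dt-(\gamma+z)\,ds,\qquad J=(1-r)W_n'+rU_n',\qquad\gamma=W_n-U_n.$$
With respect to the coordinate $t-is$, the Beltrami coefficient of $w$ is
$$\frac{J+i(\gamma+z)}{J-i(\gamma+z)}.$$
It is holomorphic in $z$, and its supremum norm is less than one.

For type I put $e=(0,-1)$ and $e'=(1,0)$. For type II put $e=(1,0)$ and $e'=(0,1)$. By the theorem of Ahlfors and Bers [2], there is a unique quasiconformal homeomorphism $u=u_{z,\omega}:\mathbb R^2\to\mathbb C$ with this coefficient and with $u(0)=0$, $u(e)=1$. It is holomorphic in $z$ and jointly continuous in all variables.

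The coefficient is $e$-periodic. Thus $u$ conjugates translation by $e$ to a complex affine map without fixed point, so $u(p+e)=u(p)+1$. By uniqueness,
$$u_{z,S^nT_t\omega}(p)=u_{z,\omega}(p+(t,n))-u_{z,\omega}(t,n). \tag{3}$$

On strip $n$ we have $u=\Psi_n(z,w)$, with $\Psi_n$ conformal in $w$. Continuity of $u$ on the line $s=n+1$ gives
$$\Psi_{n+1}(z,\chi_n(x))=\Psi_n(z,x-z),\qquad x\in\mathbb R. \tag{4}$$
Put $\varphi_n=\partial_w\Psi_n$. Let $\phi_z(\omega,r)$ be the value of $\varphi_0$ at the point $(t,s)=(0,r)$, where $0<r<1$. By Cauchy's formula it is continuous in $(\omega,r)$ and holomorphic in $z$. By (3), the value of $\varphi_n$ at $(t,n+r)$ is $\phi_z(S^nT_t\omega,r)$.

For $y<0$ we put $u_z=\overline{u_{\bar z}}$, and the same formulas hold. Finally let
$$m(z)=-\int u_{z,\omega}(e')\,dP,\qquad \langle\phi,\psi\rangle=\int_\Omega\int_0^1J\phi\bar\psi\,dr\,dP.$$
For a free cell, $m=-1/z$ in type I and $m=z$ in type II.

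**Proposition 6 (Complex rotation number).** *For non-real $z,z'$,*
$$m(z)-\overline{m(z')}=(z-\bar z')\langle\phi_z,\phi_{z'}\rangle. \tag{5}$$
*For non-real $z$ in a bounded set, all $\omega$ and $\frac14\le r\le\frac34$,*
$$|\phi_z(\omega,r)|\le C/y^2. \tag{6}$$

By (5), $m$ maps the upper half-plane into itself. Its Herglotz representation gives $\beta\ge0$ and a positive measure $\nu$ on $\mathbb R$ such that
$$\langle\phi_z,\phi_{z'}\rangle=\beta+\int\frac{d\nu(x)}{(x-z)(x-\bar z')}. \tag{7}$$
The case $z=\bar z'$ follows by continuity.

### 4.3 Intervals with and without synchronization

**Proposition 7 (Criterion).** *The function $\operatorname{Im}m(\tau+iy)$ stays bounded as $y\downarrow0$, locally uniformly in $\tau>\eta$. If $\limsup_{y\downarrow0}\operatorname{Im}m(\tau+iy)>0$, the cell synchronizes.*

By Stieltjes inversion, $\nu$ therefore has density $\pi^{-1}\operatorname{Im}m(\tau+i0)$ on $(\eta,\infty)$. So every interval $I$ in this range with $\nu(I)>0$ contains a set of positive measure of synchronizing periods. The remaining intervals are very special.

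**Theorem 8 (Rigidity).** *Let $I\subset(\eta,\infty)$ be an open interval with $\nu(I)=0$, and let $\tau\in I$. There are $\delta,c,C>0$ such that, for all $\omega$ and $n$, the function $\Psi_n$ extends holomorphically to*
$$|z-\tau|<\delta,\qquad|\operatorname{Im}w|<\delta.$$
*The extension is real for real arguments, satisfies (4), and obeys*
$$c\le\operatorname{Re}\varphi_n\le|\varphi_n|\le C.$$

At $z=\tau$, equation (4) reads $\Psi_{n+1}\circ f_n=\Psi_n$. Thus the cell has a conserved analytic phase, and it remembers differences of onset times forever, up to a bounded factor. Theorems 3 and 5 are proved by excluding this situation. All proofs are in the appendix.

**Remark 1.** The function $m$ depends continuously on $(\varepsilon,\eta)$, so $\nu$ does so in the vague topology. Hence $\nu(I)>0$ is an open condition. For each fixed open interval $I$, the conclusion of Theorem 3 therefore persists when the vanishing parameter is made positive and small, depending on $I$.

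## 5 Discussion and conclusion

### Synchronization

Consider non-interacting cells that differ only in their intrinsic periods. Suppose that these are distributed with a density that is positive on some interval. Under the hypotheses of Theorem 3 or 5, a positive fraction of the cells synchronizes, however narrow the interval and however weak the stimulus.

### No synchronization

Positive measure cannot be replaced by full measure. Already for the Arnol'd map, irrational rotation numbers occupy positive measure [8].

Nor can "entire" be replaced by "real analytic" in Theorem 3. Take $\eta=0$ and choose a periodic $Z$ such that $W_0$ is the lift of a Möbius map of the circle. Then $F_0$ is elliptic, and so conjugate to a rotation, on a whole interval of $\tau$.

### Future directions

We have not proved density for analytic Zeitgebers when both $\varepsilon$ and $\eta$ are positive. In that case branch points obstruct the continuation used for Theorem 3. The case $\varepsilon=\eta$ and the non-invertible regime are also left open. Finally, we do not claim that $A_\omega$ depends continuously on $\omega$. The synchronizing periods may belong to tongues or to strange non-chaotic attractors.

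## Appendix: Proofs

### Proof of Proposition 6

Fix $z$. By (3) and compactness, the oscillation of $u$ on unit squares is uniformly bounded. So is $\int|du|^2$ over such squares, because the area of the image is $|y|\int J|\phi_z|^2$.

We regard $du=\phi_z\,dw$ as a closed form on the cylinder $\mathbb R^2/\mathbb Ze$. Its axial coordinate is $L=t$ for type I and $L=s$ for type II. By (3) and Birkhoff's theorem, $u(ne')/n$ converges almost surely. The limit is invariant under $T$ and $S$, so it equals $-m$. Hence
$$u=\ell+o(L)\qquad(L\to+\infty), \tag{8}$$
where $\ell=-mt-s$ for type I and $\ell=t-ms$ for type II. In the same way, the average of $J\phi_z\overline{\phi_{z'}}$ over $0\le L\le n$ tends to $\langle\phi_z,\phi_{z'}\rangle$. For given $z,z'$, both statements hold on an invariant Borel set of full measure.

Let $u',\ell'$ belong to $z'$. The functions $u-\ell$ and $u'-\ell'$ are single-valued on the cylinder. Apply Stokes' theorem with a Lipschitz cut-off that equals one on $0\le L\le n$ and vanishes outside $-1\le L\le n+1$. By (8) and the bound on unit squares,
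$$\int_{0\le L\le n}du\wedge d\bar u'=\int_{0\le L\le n}d\ell\wedge d\bar\ell'+o(n).$$
The two integrands are
$$(z-\bar z')J\phi_z\overline{\phi_{z'}}\,dt\wedge ds\qquad\text{and}\qquad\big(m(z)-\overline{m(z')}\big)\,dt\wedge ds.$$
This proves (5).

For (6) we use Schottky's theorem [1]: if $E$ is holomorphic in the unit disc and omits $0$ and $1$, then
$$\log|E(\lambda)|\le\frac{1+|\lambda|}{1-|\lambda|}\big(7+\log^+|E(0)|\big).$$
Let $p,p'$ be at bounded distance, with $p-p'\notin\mathbb Ze$. On the upper half-plane, the functions $\exp(\pm2\pi i(u_z(p)-u_z(p')))$ omit $0$ and $1$. They are uniformly bounded at $z=i$. Hence
$$|\operatorname{Im}(u_z(p)-u_z(p'))|\le C/y$$
for bounded $z$. Around a point with $\frac14\le r\le\frac34$, the function $\operatorname{Im}\Psi_0$ is harmonic on a $w$-disc of radius $y/4$. The gradient estimate gives (6). ∎

### Lyapunov exponents

Call an $\mathcal F$-invariant probability measure $\mu$ *admissible* if it vanishes on every $P$-null Borel set invariant under $T$ and $S$. The exponent
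$$\lambda(\omega)=\lim_{n\to\pm\infty}\tfrac1n\log(F^n)'(0)$$
exists $\mu$-almost everywhere.

Admissible measures exist. Indeed, for continuous $\psi\ge0$ and all $k\ge0$,
$$\int\!\!\int_0^1\psi(T_a\mathcal F^k\omega)\,da\,dP\le C\int\psi\,dP.$$
To see this, replace $\omega$ by $T_t\omega$, average over a long interval of $t$, and note that by (2) the set $\{t:x-1\le F^k(t)\le x\}$ has bounded length. Any weak limit $\mu$ of $\frac1n\sum_{k<n}\mathcal F^k_*P$ then satisfies $\int_0^1(T_a)_*\mu\,da\le CP$, and so is admissible.

**Lemma 9 (Length and area).** *The boundedness assertion of Proposition 7 holds. Moreover, for every admissible $\mu$,*
$$\limsup_{y\downarrow0}\operatorname{Im}m(\tau+iy)\le C\int|\lambda|\,d\mu,$$
*with $C$ independent of $\mu$.*

*Proof.* We construct a thin tube along the itinerary of $t_0=0$. Choose $K\ge1$ with $1/K\le f_k'\le K$, and put $d_k=f_k'(x_k)$ and $\Pi_k=d_0\cdots d_{k-1}$. Fix $N$. For $0\le k\le N$ let
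$$b_k^+=\Pi_k\sum_{j=0}^k\Pi_j^{-1},\qquad b_k^-=\Pi_k\sum_{j=k}^N\Pi_j^{-1},\qquad b_k=\min(b_k^+,b_k^-).$$
Since $b_0=b_N=1$, we can repeat this in each later block of $N$ steps. We have $b_{k+1}^+=d_kb_k^++1$ and $b_{k+1}^-=d_kb_k^--d_k$. Therefore
$$1\le b_k\le B_N,\qquad|b_{k+1}-d_kb_k|\le K, \tag{9}$$
where $B_N$ depends only on $N$ and $K$.

Each $1/b_k^\pm$ is the ratio of the newest term of a partial sum to that sum. These ratios telescope under the inequality $a/(a+b)\le\log((a+b)/b)$. As $\Pi_k$ is comparable to $(F^k)'(0)$, we obtain
$$\sum_{k<N}\frac1{b_k}\le C\big(1+\log N+M_N(\omega)\big),\qquad M_N=\max_{0\le k\le N}|\log(F^k)'(0)|. \tag{10}$$

On strip $k$ write $w=x-iry$. The point $x$ on its edge $r=1$ is the point $f_k(x)$ on the edge $r=0$ of the next strip. For $0\le\theta\le1$ put
$$p_0(\theta)=x_0+y\theta,\qquad p_k(\theta)=f_{k-1}(x_{k-1}+y\theta b_{k-1}).$$
In strip $k$, join $x=p_k(\theta)$ at $r=0$ to $x=x_k+y\theta b_k$ at $r=1$ by a straight $w$-segment. For each $\theta$ these segments form a continuous curve.

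Let $y\le y_0(N)$ be so small that $yB_N\le1$, and that every $f_k'$ varies by at most $1/B_N$ on intervals of length $yB_N$. By (9),
$$|p_k'-yb_k|\le(K+1)y,\qquad p_k'\ge yb_k/(2K^2).$$
Since $p_k(0)=x_k$, each segment has length at most $(K+2)y$. The Jacobian of $(\theta,r)\mapsto w$ has modulus at least $y^2b_k/(2K^2)$.

Let $E_k$ be the area of the $u$-image of the region swept in strip $k$. By the Cauchy–Schwarz inequality, the $u$-images of the segments in that strip have mean length at most $C(E_k/b_k)^{1/2}$.

The swept region is at bounded distance from $(t_k,k)$, and the increments of $L(t_k,k)$ lie between two positive constants. So these regions have bounded overlap on the cylinder. By (5), the mean image area per unit of $L$ is $\operatorname{Im}m$. Almost surely, therefore,
$$\sum_{k<n}E_k\le Cn\operatorname{Im}m+o(n).$$
By (8), $\operatorname{Im}u$ changes along the first $n$ segments of each curve by at least $cn\operatorname{Im}m-o(n)$. A second application of Cauchy–Schwarz gives
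$$\operatorname{Im}m(\tau+iy)\le C\liminf_{n\to\infty}\frac1n\sum_{k<n}\frac1{b_k}. \tag{11}$$
Here $C$ is independent of $N$ and $y$, and locally uniform in $\tau$. Taking $N=1$ proves boundedness.

Inequality (11) holds on an invariant set of full measure, hence $\mu$-almost everywhere. By (10) and Fatou's lemma, for $y\le y_0(N)$,
$$\operatorname{Im}m(\tau+iy)\le\frac CN\Big(1+\log N+\int M_N\,d\mu\Big).$$
Finally $M_N/N\to|\lambda|$ boundedly and $\mu$-almost everywhere. ∎

### Proof of Proposition 7

Suppose that the upper limit is positive. Normalized restrictions of admissible measures to $\mathcal F$-invariant sets are admissible. So Lemma 9 gives $\kappa>0$ such that $|\lambda|\ge\kappa$ almost everywhere, for every admissible measure. Put
$$B^\pm_\omega=\Big\{t:\limsup_{n\to+\infty}\tfrac1n\log(F^{\pm n})'(t)\le-\kappa\Big\}.$$

*Basins.* Let $t\in B^+$ and $a_n=\log(F^n)'(t)+\kappa n/2$. Call $n$ good if $a_k\le a_n$ for all $k\ge n$. The sequence $\max_{k\ge n}a_k$ decreases only at good times, and by bounded amounts. It is eventually below $-\kappa n/3$. So the good times have lower density at least some uniform $c>0$.

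Choose $\delta>0$ such that every $\log F_k'$ varies by at most $\kappa/4$ over distance $\delta$. If $n$ is good, induction shows that the next $k$ steps have derivative at most $e^{-\kappa k/4}$ on $[t_n-\delta,t_n+\delta]$. By equicontinuity, all points of this interval have the same upper exponent.

Thus $B^+$ is open, and points in one component $V$ are exponentially asymptotic. Moreover
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}|F^k(V)|\ge c.$$
By (2), applied to inverse maps, the components have bounded length. By (2) and disjointness of their images, boundedly many of them meet a unit interval. The same holds for $B^-$ in backward time. Put
$$R_\omega=\partial B^+_\omega,\qquad A_\omega=\partial B^-_\omega.$$
These sets have boundedly many points per unit interval, and they satisfy item 1 of Definition 2. Since $B^\pm$ are open, the conditions $0\in R_\omega$ and $0\in A_\omega$ are Borel.

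*Boundaries.* Consider the finite measure
$$\mu_R(E)=\int\#\{t\in R_\omega\cap[0,1):T_t\omega\in E\}\,dP.$$
It is $\mathcal F$-invariant: count over a long interval, whose endpoints $F_0$ moves by a bounded amount. Unless it is zero, its normalization is admissible. A property that holds $\mu_R$-almost everywhere holds almost surely at all points of $R_\omega$.

Since $|\lambda|\ge\kappa$ and $R\cap B^+=\emptyset$, we get $R\subset B^-$ almost surely. Poincaré recurrence for $\mu_R$ shows that the distance between consecutive points of $R$ cannot tend to zero in backward time. So each component of $B^-$ contains at most one point of $R$. Symmetrically, $A\subset B^+$, and each component of $B^+$ contains at most one point of $A$.

It follows that $B^+\cup B^-$ is almost surely open and closed. The event that it is empty is invariant and has measure zero for any admissible measure, so it is $P$-null by ergodicity. Hence $B^+\cup B^-=\mathbb R$. As the components are bounded, $R$ is unbounded in both directions.

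Let $r<r'$ be consecutive points of $R$. Then $[r,r']\not\subset B^-$. So $(r,r')$ is a component of $B^+$, and it contains exactly one point of $A$. This is synchronization. ∎

### Proof of Theorem 8

We use the following consequence of the maximum principle. If $g$ is holomorphic in $|z-\tau|<\rho$ and $|g(z)|\le M|y|^{-k}$, then
$$|g(z)|\le\frac{M(2\rho)^k}{|\rho^2-(z-\tau)^2|^k}. \tag{12}$$
Indeed, $|\rho^2-(z-\tau)^2|=2\rho|y|$ on the circle of radius $\rho$, and we may exhaust the disc by smaller ones.

*Step 1: continuation in $z$.* By (7), sending $(\sqrt\beta,(x-z)^{-1})\in\mathbb C\oplus L^2(\nu)$ to $\phi_z$ defines a linear isometry on the closed span of these vectors. Since $\nu(I)=0$, the $L^2$-valued function $\phi_z$ is holomorphic across $I$.

On a small disc around $\tau$, its Taylor series converges absolutely for almost every $(\omega,r)$. The sum agrees with $\phi_z(\omega,r)$ at a countable dense set of non-real $z$, and hence at all of them. By (6) and (12),
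$$|\phi_z(\omega,r)|\le C\qquad(\tfrac14\le r\le\tfrac34)$$
on a fixed disc $|z-\tau|<\rho$. Continuity, full support and Montel's theorem give the continuation and this bound for every $\omega$ and every such $r$.

*Step 2: continuation in $w$.* The function $G(z,\xi)=\varphi_n(z,\xi-z/2)$ is holomorphic in $\xi$ and bounded by $C$ for $|\operatorname{Im}\xi|<|y|/4$. Its Taylor coefficients $g_k(z,x)$ at a real point $x$ thus satisfy
$$|g_k(z,x)|\le C(4/|y|)^k.$$

By Step 1, $g_0(\cdot,x)$ is holomorphic in the whole disc. The same follows inductively for every $g_k$. Indeed, the difference quotients of $g_k$ in $x$ are holomorphic in the disc and bounded by $C_k|y|^{-k-1}$. By (12) they form a normal family.

Now (12) gives $|g_k|\le C(11/\rho)^k$ for $|z-\tau|\le\rho/2$. Summing the Taylor series extends $\varphi_n$, with a uniform bound, to a domain $|z-\tau|<\delta$, $|\operatorname{Im}w|<\delta$. The formulas
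$$\Psi_n(z,w)=u(0,n)+\int_{W_n(0)}^w\varphi_n,\qquad u(0,n+1)-u(0,n)=\int_{W_n(0)}^{U_n(0)-z}\varphi_n$$
extend $\Psi_n$ as well. Reality and (4) follow by continuity.

*Step 3: the lower bound.* Set $z=\tau$ and $v_n=\partial_z\Psi_n$. Cauchy's estimate gives $|v_n'|\le C$ on $\mathbb R$. Differentiating (4) in $x$ and in $z$ gives, along any itinerary,
$$\varphi_{k+1}(x_{k+1})f_k'(x_k)=\varphi_k(x_k),\qquad v_{k+1}(x_{k+1})=v_k(x_k)-\varphi_k(x_k). \tag{13}$$

The intervals $Q_k=W_k([t_k,D(t_k)])$ have bounded length, and $f_k(Q_k)=Q_{k+1}$. From (4) and $u(p+e)=u(p)+1$ we get $\int_{Q_k}\varphi_k=1$. For any other itinerary with $x_0'\in Q_0$, the second equation in (13) yields
$$\Big|\sum_{k<n}\varphi_k(x_k)-\sum_{k<n}\varphi_k(x_k')\Big|\le C,$$
independently of $n$. Integrate this against $\varphi_0(x_0')\,dx_0'$, a signed measure on $Q_0$ of mass one and bounded variation. The first equation in (13) and Cauchy–Schwarz give
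$$\varphi_0(x_0)\sum_{k<n}\Pi_k^{-1}=\sum_{k<n}\varphi_k(x_k)\ge\sum_{k<n}\int_{Q_k}\varphi_k^2-C\ge cn-C,$$
where $\Pi_k=f_0'(x_0)\cdots f_{k-1}'(x_{k-1})\ge K^{-k}$.

Fix $n$ with $cn-C\ge1$. Then $\varphi_0\ge c$ on $\mathbb R$, uniformly in $\omega$. By (3) the same holds for every $\varphi_k$. Reducing $\delta$ completes the proof. ∎

### Proof of Theorem 3

Suppose that $\nu(I)=0$ for some open interval $I\subset(\eta,\infty)$. Fix $\tau\in I$ and apply Theorem 8.

Since $\operatorname{Re}\varphi_n\ge c$, the map $\Psi_n(z,\cdot)$ is injective on the strip $|\operatorname{Im}w|<\delta$. Its inverse $h_n(z,\xi)$ is jointly holomorphic near $\{\tau\}\times\mathbb R$. The curve
$$\Gamma_z=\Psi_0(z,\mathbb R)$$
is a smooth graph over the real axis. The upper and lower halves of the strip are mapped above and below it, respectively.

*Step 1: for $z$ on one side of the real axis, $h_0(z,\cdot)$ extends to the whole region above $\Gamma_z$.*

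Let $\eta=0$ and $y>0$. The maps $f_{n,z}(w)=W_{n+1}(w+z)$ are entire. Strip $0$ is mapped by $u$ below $\Gamma_z$. Since $u$ is a homeomorphism onto $\mathbb C$, the set $u(\{s<0\})$ is the whole region above $\Gamma_z$. On the image of strip $-k$, for $k\ge1$, define the extension as
$$f_{-1,z}\circ\dots\circ f_{-k,z}\circ h_{-k}(z,\cdot).$$
By (4), these definitions agree on the smooth curves separating the images of the strips, and they agree with $h_0$ on $\Gamma_z$. Morera's theorem shows that they continue $h_0$ holomorphically.

If $\varepsilon=0$, take $y<0$. Now the region above $\Gamma_z$ is $u(\{s>0\})$. We argue in the same way with the strips $k\ge0$ and the entire inverse maps $w\mapsto U_n(w)-z$.

*Step 2: $h_0(\tau,\cdot)$ is entire.*

Fix $\omega$ and $\Lambda>0$. Consider the rectangle
$$G=\{|\operatorname{Re}\xi|<\Lambda,\ -\delta'<\operatorname{Im}\xi<\Lambda\}.$$
Choose $\delta'>0$ small, and then a small closed disc $\Delta$ centred at $\tau$, so that two conditions hold:

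- $h_0$ is holomorphic near $\Delta\times\{|\operatorname{Re}\xi|\le\Lambda,\ |\operatorname{Im}\xi|\le\delta'\}$;
- for $z\in\Delta$, the part of $\Gamma_z$ over $[-\Lambda,\Lambda]$ lies in $|\operatorname{Im}\xi|<\delta'$.

By Step 1, $h_0(z,\cdot)$ is holomorphic on $G$ for all non-real $z$ in one half $\Delta^*$ of $\Delta$.

Let $\mathcal R$ map the unit disc conformally onto $G$, with $\mathcal R(0)=0$, and write
$$h_0(z,\mathcal R(\lambda))=\sum_k c_k(z)\lambda^k.$$
The functions $q_k=k^{-1}\log|c_k|$ are subharmonic and uniformly bounded above on $\Delta$. On $\Delta^*$ we have $\limsup q_k\le0$.

Slit $\Delta$ along the vertical radius in $\Delta^*$, from the boundary up to distance $\theta$ from the centre. Let $H_\theta$ be the harmonic measure of the slit seen from $\tau$. The sub-mean inequality and Fatou's lemma give
$$\limsup_k q_k(\tau)\le C(1-H_\theta).$$
As $\theta\to0$ we have $H_\theta\to1$. Hence the series at $z=\tau$ converges in the unit disc, and $h_0(\tau,\cdot)$ extends to $G$. This is Hartogs's argument. Since $\Lambda$ is arbitrary and the function is real on $\mathbb R$, it is entire.

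*Step 3: recurrence.*

Write $h_\omega=h_0(\tau,\cdot)$. It is a non-constant entire function. It depends Borel measurably on $\omega$, because its Taylor coefficients do. By (3) and (4), with $t_1=F_0(0)$,
$$h_{\mathcal F\omega}=W_1(h_\omega+\tau)-t_1\quad\text{if }\eta=0,\qquad h_\omega=U_0(h_{\mathcal F\omega}+t_1)-\tau\quad\text{if }\varepsilon=0. \tag{14}$$
These identities hold on $\mathbb R$, and hence on $\mathbb C$.

For $\theta\in\mathbb Q+i\mathbb Q$ and $\Lambda\in\mathbb N$ consider the finite set
$$X_{\theta,\Lambda}(\omega)=\{\xi:|\xi|<\Lambda,\ h_\omega(\xi)=h_\omega(\theta)\}.$$
Its cardinality is Borel in $\omega$, being lower semicontinuous in $h_\omega$ by Hurwitz's theorem. By (14), the set increases along orbits of $\mathcal F$ if $\eta=0$, and decreases if $\varepsilon=0$. Let $\mu$ be admissible. Since $\mu$ is an invariant probability measure, for $\mu$-almost every $\omega$ we have
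$$X_{\theta,\Lambda}(\mathcal F\omega)=X_{\theta,\Lambda}(\omega)\qquad\text{for all }\theta,\Lambda. \tag{15}$$

Let $\eta=0$, and suppose that for such an $\omega$ the function $W_1(\cdot+\tau)$ is not injective on $\mathbb C$. Then it maps two disjoint non-empty open sets $O,O'$ onto the same set. By Picard's theorem we can take both inside the range of $h_\omega$. Choosing $\theta$ with $h_\omega(\theta)\in O$ contradicts (15) for large $\Lambda$.

So $W_1$ is injective and entire, hence affine. Since $Z_1$ is bounded on $\mathbb R$, it is constant. If $\varepsilon=0$, the same argument applies to $U_0$ and $Z_0$.

By invariance of $\mu$, all $Z_n$ are constant in $t$ for $\mu$-almost every $\omega$. This event is invariant under $T$ and $S$. By admissibility and ergodicity it has full $P$-measure. Thus $\dot\zeta\equiv0$, contrary to the hypothesis.

Hence $\nu(I)>0$ for every $I$, and Proposition 7 completes the proof. ∎

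### Proof of Theorem 5

Suppose that $\nu(I)=0$. By Theorem 8 and (4), the map $\chi=\chi_0$ and its inverse extend holomorphically, with bounded derivatives, to a strip around $\mathbb R$. We show that $Z$ is then real analytic for every $\omega$.

Let $\varepsilon>\eta$. By the definition of $\chi$,
$$Z(t+\alpha)=\Phi(t,Z(t)),\qquad\Phi(t,a)=\frac{\chi(t+\eta a)-t}{\varepsilon}.$$
Let $\Phi^k(t,a)$ denote $k$ steps of this recursion. Along the graph of $Z$,
$$\partial_a\Phi^k=\prod_{j=0}^{k-1}\frac{\eta\,(1+\varepsilon Z'(t+(j+1)\alpha))}{\varepsilon\,(1+\eta Z'(t+j\alpha))}\le C\vartheta^k,\qquad\vartheta=\max_\Omega\frac{\eta+\varepsilon\eta\dot\zeta}{\varepsilon+\varepsilon\eta\dot\zeta}<1.$$

Fix $k$ with $C\vartheta^k<\frac14$. There is $\delta_2>0$ such that, for every real $t_*$, the map $\Phi^k$ is holomorphic on
$$|t-t_*|\le\delta_2,\qquad|a-Z(t_*)|\le\delta_2,$$
with $|\partial_a\Phi^k|\le\frac12$ and $|\partial_t\Phi^k|\le C$ there. Take $\delta_1>0$ small compared with $\delta_2$. For $|t-t_*|<\delta_1$, the map $\Phi^k(t,\cdot)$ then sends the $\delta_2$-disc around $Z(t_*)$ into the one around $Z(t_*+k\alpha)$.

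Consequently the holomorphic functions
$$t\mapsto\Phi^{jk}\big(t-jk\alpha,\ Z(t_*-jk\alpha)\big)$$
converge uniformly on $|t-t_*|<\delta_1$ as $j\to\infty$. For real $t$ the limit is $Z(t)$, by contraction. So $Z$ is real analytic.

If $\varepsilon<\eta$, apply the same argument to the backward recursion
$$Z(t)=\frac{\chi^{-1}(t+\varepsilon Z(t+\alpha))-t}{\eta}.$$
In either case the hypothesis is contradicted. Thus $\nu(I)>0$ for every $I$, and Proposition 7 applies. ∎
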